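# FROM FRANK-WOLFE TO KY FAN: THE POLYHEDRA ON WHICH APPROXIMATELY SOLVABLE QUADRATIC EQUILIBRIUM PROBLEMS HAVE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sosa extended the Frank-Wolfe Theorem to the equilibrium problems that come from quadratic Lagrangians on polyhedra: such a problem has a solution whenever it has $\varepsilon$-solutions for every $\varepsilon>0$. We determine the polyhedra $K$ on which this is true for every quadratic bifunction vanishing on the diagonal, without monotonicity or convexity. If $K$ contains no line, it is true exactly when $\dim K\le 2$ or the recession cone of $K$ has dimension at most one. Lines can be factored out. The same condition, imposed on each strategy set separately, gives an existence theorem for quadratic Nash games that have $\varepsilon$-equilibria for every $\varepsilon>0$. We also characterize the second order parts of the bifunction for which approximate solutions approach exact ones, on every polyhedron and for every linear term.

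**Keywords:** Equilibrium Problems, Frank-Wolfe Theorem, Recession cones, Quadratic games.

## 1 INTRODUCTION

Given a nonempty polyhedron $K\subset\mathbb R^n$ and a bifunction $f$, the Equilibrium Problem (EP) of [3, 5] is

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0 \text{ for all } y\in K .$$

We call the problem *quadratic* if $f$ is a polynomial of degree at most two and $f(x,x)=0$ for all $x\in\mathbb R^n$. Equivalently,

$$f(x,y)=\langle Mx+c,\,y-x\rangle+\tfrac12\langle A(y-x),\,y-x\rangle , \tag{1}$$

where $M$ is a square matrix, $A$ is a symmetric matrix and $c\in\mathbb R^n$. This class contains quadratic minimization, affine variational inequalities and Nash games with quadratic costs.

The solution set $S(EP)$ is the zero set of the gap function

$$h(x)=\sup_{y\in K}\,(-f(x,y))\in[0,+\infty],\qquad x\in K .$$

We study the following properties, with the convention $\operatorname{dist}(x,\emptyset)=+\infty$.

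**(P1)** If $\inf_K h=0$, then $S(EP)\neq\emptyset$.

**(P2)** If $D\subset K$ is a polyhedron and $\inf_D h=0$, then $S(EP)\cap D\ne\emptyset$.

**(P3)** If $x^k\in K$ and $h(x^k)\to0$, then $\operatorname{dist}(x^k,S(EP))\to0$.

Each of P2 and P3 implies P1.

For $M=A$, property P1 is the theorem of Frank and Wolfe [6]. That theorem has been extended to nonlinear constraints by Luo and Zhang [8], by Belousov and Klatte [2], and recently by Lee, Li and Pham [7]. Classes of feasible sets on which it holds were characterized by Martínez-Legaz, Noll and Sosa [9] and, with integer variables, by Del Pia and Sommerfeld [4]. These works concern minimization, where every polyhedron is admissible for continuous variables.

The closest earlier result is Theorem 4.15 of Sosa [12]. It gives P1 for the bifunction of a quadratic Lagrangian, which need not be convex-concave. One aim of [12] is to dispense with monotonicity, yet this particular bifunction satisfies $f(x,y)+f(y,x)=0$. So we ask: *on which polyhedra does Sosa's theorem hold for all quadratic bifunctions?*

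The answer depends only on dimensions. Let $K^\infty$ be the recession cone of $K$, and let $l(K)=\dim(K^\infty\cap-K^\infty)$. Theorem 4.1 shows that all quadratic problems on $K$ satisfy P1 if and only if

$$\dim K\le l(K)+2\qquad\text{or}\qquad \dim K^\infty\le l(K)+1 , \tag{2}$$

and that they then satisfy P2 and P3 as well. For instance, the orthant $\mathbb R^n_+$ is admissible only for $n\le2$.

Theorem 4.4 treats the complementary question. It gives a necessary and sufficient condition on the pair $(M,A)$ for P2, or equivalently P3, to hold for all $K$ and $c$. Convex problems and monotone problems are special cases.

Section 2 collects the tools. Section 3 studies approximate minimizers of a quadratic function whose linear term varies. Section 4 proves the two characterizations and applies them to games and saddle points.

## 2 PRELIMINARIES

### 2.1 Notation and convex models

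For a square matrix $B$ we write $B[u]=\langle Bu,u\rangle$. The abbreviation psd means positive semidefinite. A *convex quadratic* is a convex polynomial of degree at most two, so affine functions are included.

We use the following known result. The first assertion is due to Luo and Zhang [8]. The second follows from the global error bound $\operatorname{dist}(u,G)\le\tau\,(r(u)+r(u)^\gamma)$ of Wang and Pang [13], in which $r=\max(0,g_1,\dots,g_m)$ and $\tau,\gamma>0$ are constants.

**Theorem 2.1.** *Let $g_1,\dots,g_m$ be convex quadratics and $G=\{u: g_i(u)\le0\ \forall i\}$. If $\limsup_k g_i(u^k)\le0$ for every $i$, then $G\neq\emptyset$ and $\operatorname{dist}(u^k,G)\to0$.*

**Definition 2.2.** *A convex model of a sequence $\{u^k\}$ inside a set $\Sigma$ is a finite system of convex quadratic inequalities $g_i(u)\le0$ such that:*

1. *every solution of the system belongs to $\Sigma$;*
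2. *along some subsequence the system holds asymptotically, that is, $\limsup_k g_i(u^k)\le0$ for all $i$.*

Linear equations are allowed, as pairs of inequalities.

**Lemma 2.3.** *If every sequence $\{x^k\}\subset K$ with $h(x^k)\to0$ has a convex model inside $S(EP)$, then P2 and P3 hold.*

**Proof.** For P2, take a minimizing sequence in $D$, add the inequalities of $D$ to its model, and apply Theorem 2.1. For P3, the same theorem shows that every subsequence has a further subsequence whose distance to $S(EP)$ tends to zero. □

### 2.2 A recession tool

The next lemma records all the directions in which a sequence escapes, and not only the fastest one.

**Lemma 2.4.** *Let $\{x^k\}\subset\mathbb R^n$. After passing to a subsequence, there is a subspace $W$ such that*

$$x^k=\bar x+r^k+\eta^k,\qquad r^k\in W,\quad \eta^k\to0, \tag{3}$$

*and $|\ell(r^k)|\to\infty$ for every linear function $\ell$ that does not vanish identically on $W$.*

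*Moreover, let $a_1,\dots,a_m$ be affine functions with $\limsup_k a_i(x^k)\le0$. Without changing $W$ or $\eta^k$, one can choose $\bar x$ so that each $a_i$ satisfies one of the following:*

1. *$a_i$ is a nonpositive constant on $\bar x+W$;*
2. *$a_i(\bar x)<0$ and $a_i(\bar x+r^k)\to-\infty$.*

**Proof.** Choose $W$ of least dimension such that the projections of $x^k$ on $W^\perp$ have a bounded subsequence. Pass to a subsequence along which they converge, say to $\bar x$, and let $r^k$ be the projection of $x^k$ on $W$. If $\ell(r^k)$ had a bounded subsequence, then $W\cap\ker\ell$ would contradict minimality.

If $a_i$ is constant on $\bar x+W$, the constant is $\lim a_i(x^k)\le0$. Otherwise $|a_i(\bar x+r^k)|\to\infty$, and hence $a_i(\bar x+r^k)\to-\infty$. Finally, replace $\bar x$ and $r^k$ by $\bar x+r^j$ and $r^k-r^j$, for a fixed large $j$. □

Put $P=\{x:a_i(x)\le0\ \forall i\}$ and $C=W\cap P^\infty$. The two alternatives give

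$$\bar x+C\subset P,\qquad\text{and for each } u\in W,\quad r^k+u\in C \text{ for all large } k. \tag{4}$$

In particular, the polyhedral cone $C$ spans $W$.

## 3 MINIMIZATION PROBLEMS WITH A VARYING LINEAR TERM

Fix $K$ and a symmetric matrix $A$. For $z\in\mathbb R^n$ and $x\in K$, define

$$\varphi_z(y)=\tfrac12A[y]-\langle z,y\rangle,\qquad \theta(z)=-\inf_{K}\varphi_z,\qquad \Delta(x,z)=\varphi_z(x)+\theta(z).$$

We write $\theta_K$ and $\Delta_K$ when the polyhedron varies. The graph of the set of global minimizers is

$$\Gamma(K)=\{(x,z):x\in K,\ \Delta(x,z)=0\}.$$

Throughout this section,

$$x^k\in K,\qquad \varepsilon_k:=\Delta(x^k,z^k)\to0 . \tag{5}$$

Neither $\{x^k\}$ nor $\{z^k\}$ is assumed to be bounded. We may suppose that $\theta(z^k)<\infty$ for all $k$, and this forces $A[u]\ge0$ on $K^\infty$. Our goal is a convex model of $\{(x^k,z^k)\}$ inside $\Gamma(K)$.

It is well known that $\theta$ is piecewise quadratic (see, for example, [7, Claim 3.2]). We need the pieces to be convex.

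**Lemma 3.1.** *There are a polyhedron $Z$, containing a subsequence of $\{z^k\}$, and finitely many convex quadratics $\theta_j$ such that $\theta=\max_j\theta_j$ on $Z$.*

**Proof.** Suppose that a face $F$ of $K$ is parallel to a vector $u$ with $A[u]<0$. Then $\pm u\notin K^\infty$. So each relative interior point of $F$ lies on a segment parallel to $u$ whose endpoints belong to proper faces of $F$. Since $\varphi_z$ is concave on this segment, its infimum over $F$ equals its infimum over the proper faces. By induction, $\theta=\max_F\theta_F$, where $F$ runs over the faces on which $A[\cdot]$ is convex.

Each such $\theta_F$ is the conjugate of a proper, lower semicontinuous, convex, piecewise linear-quadratic function. By [11, Theorem 11.14], its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Along a subsequence, $z^k$ stays in one piece for each $F$. Let $Z$ be the intersection of these pieces.

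The corresponding polynomials are convex on $Z$, hence on its affine hull. Composing them with the orthogonal projection onto this hull gives the $\theta_j$. □

Now decompose $x^k$ as in (3), with the inequalities defining $K$ included among the $a_i$. Let $F$ be the smallest face of $K$ containing $\bar x$. Let $V$ be the cone of feasible directions of $K$ at $\bar x$, and let $L=V\cap-V$ be the subspace parallel to $F$.

An inequality of $K$ is active at $\bar x$ exactly when $a_i(x^k)\to0$, and then $a_i$ vanishes on $\bar x+W$. Therefore $F$, $V$ and $L$ do not depend on the choice of $\bar x$ in Lemma 2.4. Moreover, $W\subset L$ and $\eta^k\in V$.

**Lemma 3.2.** *With $p^k=Ax^k-z^k$, the following statements hold.*

(a) *$\liminf_k\langle p^k,v\rangle\ge0$ for $v\in V$. In particular, $\langle p^k,v\rangle\to0$ for $v\in L$.*

(b) *$A$ is psd on $L$.*

(c) *$\langle p^k,\eta^k\rangle\to0$ and $\Delta(\bar x+r^k,z^k)\to0$.*

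**Proof.** By (5),

$$\langle p^k,u\rangle+\tfrac12A[u]\ge-\varepsilon_k\qquad\text{whenever } x^k+u\in K. \tag{6}$$

The inequalities that are inactive at $\bar x$ have slack bounded away from zero along $x^k$. Thus, given $v\in V$, we have $x^k+tv\in K$ for all small $t>0$ and all large $k$. Take $u=tv$ in (6), let $k\to\infty$, divide by $t$ and let $t\downarrow0$. This gives (a).

For $v\in L$, adding the inequalities (6) for $u=\pm tv$ gives (b).

For large $k$ we also have $x^k\pm\eta^k\in K$, so (6) gives $\langle p^k,\eta^k\rangle\to0$. Then

$$\Delta(x^k-\eta^k,z^k)=\varepsilon_k-\langle p^k,\eta^k\rangle+\tfrac12A[\eta^k]\to0 . \qquad\square$$

Case (i) below expresses the classical polyhedrality of the optimality conditions of a convex quadratic program [10]. Case (ii) requires no convexity on $K$.

**Proposition 3.3.** *The sequence $\{(x^k,z^k)\}$ has a convex model inside $\Gamma(K)$ in each of the following cases:*

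(i) *$A$ is psd on the subspace parallel to $K$;*

(ii) *$A[\cdot]$ vanishes on $W$.*

**Proof.** (i) Take the system $x\in F$, $\langle Ax-z,v\rangle\ge0$, where $v$ runs over a finite set of generators of $V$. It holds asymptotically by Lemma 3.2(a). For $x\in F$ we have $K-x\subset V$, so by convexity its solutions lie in $\Gamma(K)$.

(ii) Take the system

$$x\in\bar x+C,\qquad A\bar x-z\in W^\perp,\qquad z\in Z,\qquad \varphi_z(\bar x)+\theta_j(z)\le0\quad\forall j .$$

The last inequalities are convex, because $\varphi_z(\bar x)$ is affine in $z$. At a solution, $\Delta(\bar x,z)=0$ and $\varphi_z$ is constant on $\bar x+W$. Hence $(x,z)\in\Gamma(K)$.

The first three conditions hold asymptotically by (4), Lemma 3.2(a) and Lemma 3.1, since $AW\subset W^\perp$. Finally, $\varphi_{z^k}$ is affine on $\bar x+W$, so

$$\Delta(\bar x,z^k)+\Delta(\bar x+2r^k,z^k)=2\Delta(\bar x+r^k,z^k)\to0 .$$

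Both terms on the left are nonnegative. Thus $\Delta(\bar x,z^k)\to0$, and the last inequalities also hold asymptotically. □

**Theorem 3.4.** *If $K$ satisfies (2), then, for every symmetric $A$, every sequence satisfying (5) has a convex model inside $\Gamma(K)$.*

**Proof.** *Step 1: removing a line.* We minimize along the line, as in [9, Proposition 4]. Suppose that $K+\mathbb Ru=K$ with $u\neq0$. Put $H=(Au)^\perp$ if $A[u]>0$, and $H=u^\perp$ if $A[u]=0$. Let $\pi$ be the projection onto $H$ along $u$, and let $K_1=K\cap H$.

If $A[u]>0$, the variables separate, and

$$\Delta_K(x,z)=\Delta_{K_1}(\pi x,z)+\frac{\langle Ax-z,u\rangle^2}{2A[u]} .$$

If $A[u]=0$, then $\varphi_z(y+tu)=\varphi_z(y)+t\langle Ay-z,u\rangle$. The finiteness of $\theta(z^k)$ gives $\langle Ay,u\rangle=\langle z^k,u\rangle$ for all $y\in K$. So $\langle Ay,u\rangle$ is constant on $K$, and $\Delta_K(x,z)=\Delta_{K_1}(\pi x,z)$ whenever $x\in K$ and $\langle Ax-z,u\rangle=0$.

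In both cases $\Delta_{K_1}(\pi x^k,z^k)\to0$ and $\langle Ax^k-z^k,u\rangle\to0$. A model of $\{(\pi x^k,z^k)\}$ inside $\Gamma(K_1)$, together with the equation $\langle Ax-z,u\rangle=0$, gives a model inside $\Gamma(K)$. Passing from $K$ to $K_1$ lowers each of $\dim K$, $\dim K^\infty$ and $l(K)$ by one. It therefore suffices to treat $l(K)=0$.

If $K$ is bounded, then $W=\{0\}$ and Proposition 3.3(ii) applies. Hence the theorem is already proved whenever $K^\infty$ is a subspace. In the remaining steps we may assume that neither case of Proposition 3.3 applies.

*Step 2: $K^\infty$ is a ray.* Write $K=Q+\mathbb R_+d$, with $Q$ a polytope. Then $W=\mathbb Rd$ and $A[d]>0$. By Lemma 3.2(a),

$$\langle z^k,d\rangle=\langle Ax^k,d\rangle+o(1)\to+\infty .$$

For $y\in Q$, the function $t\mapsto\varphi_{z^k}(y+td)$ is minimized at $t=\langle z^k-Ay,d\rangle/A[d]$. For large $k$, this number is positive for all $y\in Q$. Thus $\theta_{K'}(z^k)=\theta_K(z^k)$, where $K'=Q+\mathbb Rd$. By Step 1 there is a model inside $\Gamma(K')$. Adding the constraint $x\in K$ gives a model inside $\Gamma(K)$.

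*Step 3: $\dim K=\dim K^\infty=2$.* The matrix $A$ is psd on $L\supset W\neq\{0\}$, but not on the plane of $K$. So $W=L$ is a line, and $F$ is one of the two unbounded edges of $K$.

A translation of $K$ amounts to an affine change of $(x,z)$. We may therefore place the origin where the lines of the two unbounded edges meet. Let $d$ be the direction of $F$, scaled so that $A[d]=1$, and let $w$ be the direction of the other edge. Then $K\subset\mathbb R_+d+\mathbb R_+w$, and $tw\in K$ for large $t$.

Put $b=\sqrt{A[w]}$. Since $A[\cdot]\ge0$ on $K^\infty$, we have $\langle Ad,w\rangle\ge-b$. Since $A$ is not psd on the plane, it follows that $\langle Ad,w\rangle>b$. Hence

$$A[\alpha d+\beta w]\ge(\alpha+b\beta)^2\qquad(\alpha,\beta\ge0).$$

Consider the linear system

$$x\in F,\qquad \langle z,d\rangle=\langle Ax,d\rangle,\qquad \langle z,w\rangle\le b\,\langle z,d\rangle. \tag{7}$$

If $(sd,z)$ solves it and $y=\alpha d+\beta w\in K$, then

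$$\varphi_z(y)\ge\tfrac12(\alpha+b\beta)^2-s(\alpha+b\beta)\ge-\tfrac12s^2=\varphi_z(sd).$$

So the solutions of (7) lie in $\Gamma(K)$.

The first two conditions of (7) hold asymptotically by (3) and Lemma 3.2(a). For the third, write $\bar x+r^k=s_kd$ and $\zeta_k=\langle z^k,d\rangle=s_k+o(1)\to\infty$. As $\varphi_{z^k}(s_kd)\ge-\frac12\zeta_k^2$, Lemma 3.2(c) gives

$$t\langle z^k,w\rangle-\tfrac12b^2t^2\le\theta(z^k)\le\tfrac12\zeta_k^2+o(1)\qquad\text{whenever } tw\in K .$$

Take $t=\zeta_k/b$ if $b>0$, and let $t\to\infty$ if $b=0$. In both cases $\langle z^k,w\rangle\le b\zeta_k+o(1)$. □

## 4 QUADRATIC EQUILIBRIUM PROBLEMS

For $f$ as in (1), put

$$T(x)=Mx+c,\qquad N=A-M,\qquad z(x)=Ax-T(x)=Nx-c .$$

Then

$$f(x,y)=\varphi_{z(x)}(y)-\varphi_{z(x)}(x),\qquad h(x)=\Delta(x,z(x)). \tag{8}$$

Consequently, for any $x'$,

$$f(x,y)=f(x',y)-f(x',x)-\langle N(x-x'),\,y-x\rangle . \tag{9}$$

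By (8), substituting $z=z(x)$ turns a convex model of $\{(x^k,z(x^k))\}$ inside $\Gamma(K)$ into a convex model of $\{x^k\}$ inside $S(EP)$.

### 4.1 The admissible polyhedra

**Theorem 4.1.** *For a nonempty polyhedron $K$, the following statements are equivalent:*

(a) *Every quadratic EP on $K$ satisfies P1.*

(b) *Every quadratic EP on $K$ satisfies P2 and P3.*

(c) *$\dim K\le l(K)+2$ or $\dim K^\infty\le l(K)+1$.*

**Proof.** Theorem 3.4 and Lemma 2.3 show that (c) implies (b), and clearly (b) implies (a). Suppose that (c) fails. We construct a problem with $\inf_K h=0$ and no solution.

A counterexample on the projection of $K$ along its lineality space pulls back to $K$. So we may assume that $l(K)=0$, $\dim K\ge3$ and $\dim K^\infty\ge2$.

*The geometry.* Choose a two-dimensional face $G$ of $K^\infty$. A linear function that is nonnegative on $K^\infty$ and vanishes there exactly on $G$ attains its minimum over $K$ on a face with recession cone $G$. Let $F$ be a minimal face of $K$ with recession cone $G$. The image of $F$ modulo $\operatorname{span}G$ is a polytope, and the preimage in $F$ of any of its vertices is again such a face. Hence this polytope is a point, and $\dim F=2$.

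Let $E$ and $E'$ be the two unbounded edges of $F$, with directions $d$ and $w$. After a translation, $E=\mathbb R_+d$. Choose affine functions $m,p,\sigma$ that are nonnegative on $K$ and whose zero sets in $K$ are $E$, $F$ and $E'$, respectively. The functions $m$ and $p$ are linear. Since $0$ is a vertex, after scaling $d$ and $w$ there is also a linear function $\ell$, nonnegative on $K$, with $\ell(d)=\ell(w)=1$.

As $\dim K\ge3$, there is a point $y^0\in K\setminus F$. Scale $p$ so that $p(y^0)>\ell(y^0)^2$. Then replace $m$ by $m+p$, so that $m\ge p$ on $K$. Put

$$\chi(y)=p(y)\,\big(\sigma(y)-\sigma(y^0)-1\big),\qquad \rho=1+\sigma(d)-\sigma(0)\ge1 .$$

The function $\chi$ is invariant under translations along $w$, and $\chi(y^0)=-p(y^0)$.

The polyhedron $\{y\in K:\sigma(y)\le\sigma(y^0)+1\}$ has recession cone $\mathbb R_+w$. So it equals $Q+\mathbb R_+w$ for a polytope $Q\subset K$. It contains all points of $K$ where $\chi<0$. Therefore $\chi\ge-\kappa$ on $K$, where $\kappa=-\min_Q\chi>0$.

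Define

$$f(x,y)=\ell(y-x)^2+\chi(y)-\chi(x)+m(x)\,\big(m(y-x)-\rho\,\ell(y-x)\big). \tag{10}$$

*There is no solution.* If $x\in K\setminus E$, then $m(x)>0$, and for small $t>0$,

$$f(x,x+td)=t^2+t(\rho-1)p(x)-t\rho\, m(x)\le t^2-t\,m(x)<0 .$$

If $x=sd\in E$, take $y=y^0+\max\{0,s-\ell(y^0)\}\,w$. Then $|\ell(y-x)|\le\ell(y^0)$, so

$$f(x,y)\le\ell(y^0)^2-p(y^0)<0 .$$

*There are approximate solutions.* Let $\gamma=m(w)>0$. For $s>0$, put $\mu=2\kappa/(\gamma s)$ and $x=sd+(\mu/\gamma)w\in F$. Then $m(x)=\mu$ and $\chi(x)=0$. For $y\in K$ and $\xi=\ell(y-x)$, we get

$$f(x,y)\ge\Big[\tfrac12\xi^2+\chi(y)+\mu\, m(y)\Big]-\big(1+\tfrac12\rho^2\big)\mu^2 .$$

We claim that, for large $s$, the bracket is nonnegative for all $y\in K$. This is clear if $\chi(y)\ge0$. Otherwise $y=y'+tw$ with $y'\in Q$ and $t\ge0$. If $t\ge s/2$, then $\mu\, m(y)\ge\mu\gamma t\ge\kappa$. If $t<s/2$, then $-\xi\ge s/2-\max_Q\ell$, so $\frac12\xi^2\ge\kappa$ for large $s$. This proves the claim, and hence $h(x)=O(s^{-2})$. □

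**Example 4.2.** On $K=\mathbb R^3_+$, take (10) with

$$\ell(y)=y_1+y_2,\qquad m(y)=y_2+y_3,\qquad \chi(y)=y_3(y_1+y_3-2),\qquad \rho=2 .$$

A point off the first axis is beaten by slightly increasing its first coordinate. On that axis, $f((s,0,0),(0,s,1))=-1$. So there is no solution, although $h(s,2/s,0)\le12/s^2$ for $s\ge7$.

### 4.2 The admissible matrices

Now the matrices are fixed, while $K$ and $c$ vary.

**Definition 4.3.** *An obstruction for $(M,A)$ is a triple of vectors $(d,e,g)$ such that, with $N=A-M$,*

$$Md\neq0,\qquad \langle Md,d\rangle=\langle Md,e\rangle=0,\qquad \langle Nd,g\rangle=0\ne\langle Ne,g\rangle,\qquad A[d]>0>A[g].$$

**Theorem 4.4.** *For a square matrix $M$ and a symmetric matrix $A$, the following statements are equivalent:*

(a) *P2 holds for every nonempty polyhedron $K$ and every $c$.*

(b) *P3 holds for every nonempty polyhedron $K$ and every $c$.*

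(c) *The pair $(M,A)$ has no obstruction.*

*If (c) fails, then P2 and P3 both fail on some polyhedron of dimension three.*

**Proof that (c) implies (a) and (b).** Let $h(x^k)\to0$. By Lemma 2.3, it suffices to find a convex model of $\{x^k\}$ inside $S(EP)$. We use Section 3 with $z^k=z(x^k)$, so that $p^k=T(x^k)$.

Pass to a subsequence as in Lemmas 3.1 and 2.4. To the inequalities of $K$ add those expressing $z(x)\in Z$. Add also the inequalities $\langle T(x),v\rangle\ge0$ for finitely many generators $v$ of $V$; this is allowed by Lemma 3.2(a). With the resulting $\bar x$ and $C$, (4) gives

$$z(\bar x+C)\subset Z,\qquad \langle T(\bar x),v\rangle\ge0,\qquad \langle Mr,v\rangle\ge0\qquad(r\in C,\ v\in V). \tag{11}$$

Since $C$ spans $W$ and $W\subset L$, it follows that

$$T(\bar x)\in W^\perp,\qquad MW\subset W^\perp. \tag{12}$$

In particular, $N$ and $A$ define the same psd bilinear form on $W$. By Proposition 3.3, we may assume that this form is not zero and that $A$ is not psd on $\mathbb R^n$.

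For large $k$, the points $\bar x+\eta^k$ and $\bar x+2\eta^k$ belong to $K$. We also use a retraction in the spirit of [1, 12]:

$$h(x)\le h(x+u)\qquad\text{if } x\in K,\ u\in K^\infty,\ Mu=0. \tag{13}$$

It holds because $f(x,y)=f(x+u,y+u)$.

*Case 1: $MW=\{0\}$.* Fix $r\in C$. For large $k$ we have $r^k-r\in C$, so (13) gives $h(\bar x+r+\eta^k)\le h(x^k)$. As $h$ is lower semicontinuous, $h(\bar x+r)=0$. Thus the polyhedron $\bar x+C$ is a model.

*Case 2: $MW\neq\{0\}$ and $\dim NW\ge2$.* We show that this case cannot occur. Choose $d^1\in W$ with $Md^1\ne0$ and $A[d^1]>0$. Then $Nd^1\ne0$, so $d^1$ belongs to a plane $W_2\subset W$ on which $N$ is injective.

The vectors $d\in W_2$ with $Md=0$ or $A[d]=0$ lie in a union $\mathbb Ru^1\cup\mathbb Ru^2$, where $u^1,u^2\in W_2\setminus\{0\}$. The set $\{g:A[g]<0\}$ is open and nonempty, so it contains a vector $g$ with $\langle Nu^i,g\rangle\neq0$ for $i=1,2$. Choose $d\in W_2\setminus\{0\}$ with $\langle Nd,g\rangle=0$. This vector lies on neither line. By (12), $(d,u^1,g)$ is an obstruction, contrary to (c).

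*Case 3: $\dim NW=1$.* Take $d^0\in W$ with $A[d^0]=1$, and put $\nu=Nd^0$. By the symmetry of the form on $W$,

$$Nr=\langle\nu,r\rangle\,\nu,\qquad A[r]=\langle\nu,r\rangle^2\qquad(r\in W).$$

By Lemma 2.4, after taking a subsequence and possibly changing the sign of $\nu$, we have $s_k:=\langle\nu,r^k\rangle\to+\infty$.

Suppose that $r,r'\in C$, $\langle\nu,r-r'\rangle=0$ and $\bar x+\eta\in K$. The map $z$ takes the same value at $\bar x+r+\eta$ and at $\bar x+r'+\eta$. Hence (8) and (12) give

$$h(\bar x+r'+\eta)=h(\bar x+r+\eta)+\langle M\eta,\,r'-r\rangle. \tag{14}$$

Apply this with $r=r^k$ and $\eta=\eta^k$. Since $h\ge0$, the linear function $\langle M\eta^k,\cdot\rangle$ is bounded below on the polyhedron $C_1=\{r\in C:\langle\nu,r\rangle=1\}$, which contains $r^k/s_k$. Its minimum is attained in a finite subset of $C_1$ that does not depend on $k$. Along a subsequence, it is attained at one point $d\in C_1$. Put

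$$x(s)=\bar x+sd,\qquad \tilde x^k=x(s_k)+\eta^k .$$

Then $Nd=\nu$, $A[d]=1$ and $z(\tilde x^k)=z^k$. By (14), $h(\tilde x^k)\le h(x^k)\to0$.

It suffices to find $\bar s\ge0$ such that $h(x(s))=0$ for all $s\ge\bar s$. Indeed, (14) with $\eta=0$ then shows that the polyhedron $\{\bar x+r:r\in C,\ \langle\nu,r\rangle\ge\bar s\}$ is a model.

At least one of the following alternatives holds:

(i) $Md=0$;

(ii) $A$ is psd on $\nu^\perp$;

(iii) $Md\neq0$ and $N((Md)^\perp)\subset\mathbb R\nu$.

Otherwise there are $g\in\nu^\perp$ with $A[g]<0$ and $e\in(Md)^\perp$ with $Ne\notin\mathbb R\nu$. A small perturbation of $g$ inside $\nu^\perp$ makes $\langle Ne,g\rangle\neq0$ and gives an obstruction.

In alternative (i), (13) gives $h(x(s)+\eta^k)\le h(\tilde x^k)$ for $0\le s\le s_k$. So $h(x(s))=0$ for all $s\ge0$.

In alternative (ii), take $y\in K$ and write $y-\bar x=\beta d+g$ with $g\in\nu^\perp$. By (9),

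$$f(x(s),y)=f(\bar x,y)+\tfrac12s^2-s\beta .$$

By (11) and (12), $\langle Ad,g\rangle=\langle Md,y-\bar x\rangle\ge0$ and $\langle T(\bar x),y-\bar x\rangle\ge0$. If $\beta\ge0$, it follows that $f(\bar x,y)\ge\frac12\beta^2$, and so $f(x(s),y)\ge\frac12(s-\beta)^2\ge0$. If $\beta<0$ and $s\ge0$, then $f(x(s),y)\ge\frac12s^2-h(\bar x)$. Here $h(\bar x)$ is finite because $z(\bar x)\in Z$. So $\bar s=\sqrt{2h(\bar x)}$ works.

In alternative (iii), apply (6) at $\tilde x^k$ with $u=\pm\eta^k$. This gives $\langle T(\tilde x^k),\eta^k\rangle\to0$, that is, $s_k\langle Md,\eta^k\rangle\to0$. Thus the orthogonal projection $v^k$ of $\eta^k$ on $\mathbb RMd$ is $o(1/s_k)$. By (iii), $N(\eta^k-v^k)=\alpha_k\nu$ with $\alpha_k\to0$. Hence

$$\eta^k=\alpha_kd+u^k+v^k,\qquad u^k\to0,\qquad Nu^k=0,\qquad \langle Md,u^k\rangle=0 .$$

Consider the quadratic polynomials $h_j(x)=\varphi_{z(x)}(x)+\theta_j(z(x))$. We have $h=\max_jh_j$ at $\tilde x^k$, and also at $x(s)$ for $s\ge0$. Their gradients near $\tilde x^k$ are $O(s_k)$, so

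$$\begin{aligned}h_j(\tilde x^k)&=h_j\big(x(s_k+\alpha_k)+u^k\big)+o(1)\\&=h_j\big(x(s_k+\alpha_k)\big)+\langle T(\bar x),u^k\rangle+\tfrac12A[u^k]+o(1).\end{aligned}$$

Therefore $\limsup_k h_j(x(s_k+\alpha_k))\le0$. The polynomial $s\mapsto h_j(x(s))$ is then a nonpositive constant or tends to $-\infty$. Thus $h(x(s))=0$ for large $s$. □

**Proof that (a) and (b) fail when (c) fails.** Let $(d,e,g)$ be an obstruction. Scale $d$ so that $A[d]=1$, and put $\nu=Nd$. Then $\langle\nu,d\rangle=1$, so $Md\notin\mathbb R\nu$. After a small perturbation of $g$ inside $\nu^\perp$, we have $\langle Md,g\rangle\neq0$. Multiply $g$ by $-2\langle Md,g\rangle/A[g]$, and replace $e$ by $\pm(e-\langle\nu,e\rangle d)$. We obtain

$$\mu:=\langle Md,g\rangle=\langle Ad,g\rangle>0,\qquad A[g]=-2\mu,$$

$$\langle\nu,e\rangle=\langle Md,e\rangle=\langle Ad,e\rangle=0,\qquad \omega:=-\langle Ne,g\rangle>0 .$$

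Pairing with $\nu$ and $Md$ shows that $d,e,g$ are linearly independent.

On their span use the coordinates $y=\alpha d+\beta(d+g)+\lambda e$. Put $a=\langle Ae,g\rangle$, $\gamma=|A[e]|+1$, and

$$\sigma=\mu\alpha+a\lambda,\qquad \psi(\lambda)=\tfrac12A[e]\lambda^2+\gamma\lambda .$$

Choose $c$ orthogonal to $d$ and $g$, with $\langle c,e\rangle=\gamma$. Let

$$K=\{y:\ \sigma\ge0,\ \ \beta\ge0,\ \ |\lambda|\le1,\ \ \lambda+\beta\ge0\}.$$

Expanding (8) gives

$$f(sd,y)=\tfrac12(\alpha+\beta-s)^2+\chi(y),\qquad \chi(y)=\beta\sigma+\psi(\lambda). \tag{15}$$

On $[-1,1]$ we have $1\le\psi'\le2\gamma$. So $\chi\ge-\kappa$ on $K$, where $\kappa=-\psi(-1)>0$. Also $\psi(\lambda)\ge-2\gamma\beta$ on $K$. Thus $\chi(y)<0$ forces $\sigma<2\gamma$, and hence $\alpha<\alpha_0:=(2\gamma+|a|)/\mu$.

For large $s$, put $\delta=2\kappa/(\omega s)$ and $x_s=sd+\delta e\in K$. With $\xi=\alpha+\beta-s$, we have $y-x_s=\xi d+\beta g+(\lambda-\delta)e$. By (9) and (15), uniformly in $y\in K$,

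$$f(x_s,y)\ge\Big[\tfrac14\xi^2+\chi(y)+\delta\omega\beta\Big]-O(\delta).$$

If $\chi(y)<0$ and $\beta\ge s/2$, then $\delta\omega\beta\ge\kappa$. If $\chi(y)<0$ and $\beta<s/2$, then $\xi<\alpha_0-s/2$. So the bracket is nonnegative for large $s$, and $h(x_s)\to0$.

Now let $D$ be the polyhedron of points $x=sd+\beta g+\lambda e\in K$ with $s\ge s_0$, $\beta\le\tau$ and $|\lambda|\le\tau$. We claim that $D$ contains no solution if $s_0$ is large and $\tau>0$ is small.

If $x=sd$, the point $y\in K$ with coordinates $(a/\mu,\ s-a/\mu,\ -1)$ gives $f(x,y)=-\kappa$. If $(\beta,\lambda)\neq(0,0)$, then

$$f(x,sd)=-s\mu\beta-\gamma\lambda+O(\beta^2+\lambda^2),$$

with a constant independent of $s$. For $s\mu\ge\gamma+2$, the constraints $\beta\ge0$ and $\lambda\ge-\beta$ give $s\mu\beta+\gamma\lambda\ge\beta+|\lambda|$. So $f(x,sd)<0$ when $\tau$ is small, and the claim follows.

For large $s$, the set $D$ contains all points of $K$ within a fixed distance of $x_s$. Hence P2 and P3 fail. □

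**Corollary 4.5.** *Properties P1, P2 and P3 hold for all $K$ and $c$ under each of the following assumptions:*

1. *$A$ is psd.*
2. *$A[d]\le0$ whenever $M[d]=0$. This holds, in particular, if there is $t\in\mathbb R$ with $A[u]\le t\,M[u]$ for all $u$.*
3. *$\operatorname{rank}(A-M)\le1$.*

*If $M$ is nonsingular, $\operatorname{rank}(A-M)\ge3$ and $A$ has at least two negative eigenvalues, then assumption 2 is equivalent to the statements of Theorem 4.4.*

**Proof.** Assumptions 1 and 2 exclude obstructions directly. In an obstruction, $Nd\ne0$ and $Ne\notin\mathbb RNd$, so assumption 3 excludes them too.

For the last assertion, suppose that $M[d]=0<A[d]$. Then $Md\ne0$. The space $N((Md)^\perp)$ has dimension at least two, so some $e\in(Md)^\perp$ has $Ne\notin\mathbb RNd$. The hyperplane $(Nd)^\perp$ contains a vector $g$ with $A[g]<0$. A small perturbation of $g$ in this hyperplane gives an obstruction. □

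**Remark 4.6.** Since $f(x,y)+f(y,x)=A[y-x]-M[y-x]$, monotonicity of $f$ on $\mathbb R^n$ is the case $t=1$ of assumption 2. The absence of obstructions is sufficient for P1 on all polyhedra, but we prove its necessity only for P2 and P3. We do not know whether it is necessary for P1 alone.

### 4.3 The application to games and saddle points

Consider a game in which player $i$ chooses $x_i$ in a nonempty polyhedron $K_i$ and minimizes a polynomial $J_i$ of degree at most two in the whole strategy profile. No convexity is assumed. A profile is an $\varepsilon$-equilibrium if no player can lower their cost by more than $\varepsilon$ through a unilateral change.

Condition (2) is not preserved by products. Nevertheless, for games it only has to be checked player by player.

**Corollary 4.7.** *Suppose that every $K_i$ satisfies (2), as happens when each player controls at most two variables. If the game has an $\varepsilon$-equilibrium for every $\varepsilon>0$, then it has a pure Nash equilibrium. Moreover, if $\varepsilon_k\to0$, the distance from any sequence of $\varepsilon_k$-equilibria to the set of equilibria tends to zero.*

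*Conversely, if $K\subset\mathbb R^n$ violates (2), some two-player quadratic game on $K\times\mathbb R^n$ has $\varepsilon$-equilibria for every $\varepsilon>0$ and no pure Nash equilibrium.*

**Proof.** Up to terms independent of $x_i$, we have $J_i=\frac12A_i[x_i]-\langle z_i(x),x_i\rangle$, where $z_i$ is affine in the other players' variables. Given a sequence of $\varepsilon_k$-equilibria, apply Theorem 3.4 to each player in turn, along nested subsequences. The models, taken together, form a convex model inside the set of equilibria. We conclude as in Lemma 2.3.

For the converse, take the bifunction constructed in Theorem 4.1, and put $J_1(x,u)=\varphi_{z(u)}(x)$ and $J_2(x,u)=\|u-x\|^2$. The profile $(x,x)$ is an $h(x)$-equilibrium. An exact equilibrium would have $u=x\in S(EP)$, which is impossible. □

Finally, consider a quadratic Lagrangian on a product of polyhedra. Its bifunction in [12] is

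$$f(x,y)=\tfrac12A[y]-\tfrac12A[x]+\langle x,By\rangle,\qquad B^t=-B .$$

This is (1) with $M=A+B^t$, so $M[d]=A[d]$ for all $d$. Corollary 4.5 therefore recovers Theorem 4.15 of [12] by an independent argument, and adds P2 and P3. Corollary 4.7 shows that this theorem does not extend from zero-sum games to all two-player quadratic games.
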